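# The Price of Almost Sure Convergence in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient methods for convex problems have two classical guarantees: the iterates converge almost surely to a minimizer, or the expected error after $T$ steps is $O(1/\sqrt T)$. The two are proved under incompatible stepsize conditions, and the analyses we know of the first lose at least a factor $\sqrt{\ln T}$ in the second. We determine what convergence of the iterates costs, over all algorithms. If the stochastic subgradients are bounded by $G$ and a minimizer lies within distance $D$, the best worst-case rate of an almost surely convergent algorithm is $GD\sqrt{2\ln\ln T/T}$, including the constant.

First, we prove lower bounds in dimension one. They also show that no algorithm with the rate $O(1/\sqrt T)$ converges on every problem, even in probability.

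Second, we show that FTRL-based momentum with slightly stronger shrinking converges to the minimum-norm solution. Convergence in mean square costs an arbitrarily slowly growing factor in the rate of its last iterate.

Third, we combine shrinking with a delayed stepsize. This gives almost sure convergence at the rate $O(\sqrt{\ln\ln T/T})$, assuming only bounded second moments and without knowledge of $D$. A sequential test then brings the constant arbitrarily close to the lower bound.

## 1 Introduction

Many objectives in machine learning have more than one minimizer. On such a problem a small optimization error does not mean that the parameters settle, since they may wander among the solutions forever. We would like a method that settles on one solution and also reduces the error as fast as possible.

The dissertation of Li (2022) shows both sides of this tension. Its Delayed AdaGrad stepsizes drive the gradients to zero almost surely when the usual exponent $1/2$ is raised to $1/2+\epsilon$, and the convex rate then degrades by $T^\epsilon$. Its momentum method based on Follow-the-Regularized-Leader (FTRL-based SGDM) shrinks every update towards the starting point. That method has error $O(1/\sqrt T)$ at all times, but nothing is claimed about a limit of its iterates.

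We answer two questions that are not considered there.

- Can any algorithm have both convergent iterates and the optimal rate?
- If not, what is the best rate compatible with convergence?

### 1.1 Preliminary and Problem Set-Up

Let $f:\mathbb R^d\to\mathbb R$ be convex, with minimum $f^\star$ and a nonempty set of minimizers $X^\star$. Let $x^\dagger$ be the minimizer of least norm. The $t$-th oracle call, at a point $x$, returns $g_t=g(x,\xi_t)$. Here $g$ is measurable, the $\xi_t$ are i.i.d., and $\mathbb E_\xi\, g(x,\xi)\in\partial f(x)$.

An *algorithm* is any measurable, possibly randomized rule that chooses queries from past answers and, for every $T$, reports a point $x_T$ based on the first $T$ answers. It may know $d$, $G$ and $D$. Let $\mathcal P$ be the class of problems with $\|g(x,\xi)\|\le G$ and $\|x^\dagger\|\le D$, and define
$$R_T=\sup_{\mathcal P}\ \mathbb E f(x_T)-f^\star .$$
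The algorithm is *almost surely convergent* if, on every problem in $\mathcal P$, $x_T$ converges almost surely to a possibly random minimizer. Without this requirement, the optimal order of $R_T$ is $GD/\sqrt T$ (Nemirovski and Yudin, 1983).

As a first example, consider SGD, $w_{t+1}=w_t-\eta_tg_t$, with $w_1=0$ and deterministic stepsizes. Its iterates converge almost surely when
$$\sum_t\eta_t=\infty\quad\text{and}\quad\sum_t\eta_t^2<\infty \tag{1}$$
(Ermol'ev, 1969; Robbins and Siegmund, 1971). Their weighted average then has error $O(1/\Gamma_T)$, where $\Gamma_T=\sum_{t\le T}\eta_t$. This allows the rate $(\ln T)^{1/2+\epsilon}/\sqrt T$.

Tuning cannot remove the logarithm. Take $G=D=1$. On $f\equiv0$ with random signs as answers, the iterates converge only if $\sum_t\eta_t^2<\infty$. Next take $f(x)=\theta(1-x)_+$ with exact gradients and $\theta=\min(1,1/(2\Gamma_T))$. The first $T$ iterates stay in $[0,1/2]$, so $1/R_T\le2+4\Gamma_T$ for any way of averaging them. Hardy's inequality gives $\sum_T(\Gamma_T/T)^2\le4\sum_t\eta_t^2$. Hence $\sum_T(TR_T)^{-2}<\infty$, which rules out $R_T=O(\sqrt{\ln T/T})$.

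### 1.2 Contributions

Our main result is that, for every $d\ge1$,
$$\inf_{\text{almost surely convergent algorithms}}\ \limsup_{T\to\infty}\ \frac{R_T}{GD\sqrt{2\ln\ln T/T}}=1 . \tag{2}$$

- In Section 4, we prove the lower bound in (2). We also prove that convergence in probability forces $\sqrt T R_T\to\infty$.
- In Section 5, we match this second bound with the last iterate of FTRL-based SGDM.
- In Section 6, we give a variant of SGD whose query points converge almost surely and whose expected regret has the optimal order $\sqrt{T\ln\ln T}$.
- In Section 7, we combine the two methods to prove the upper bound in (2).

| Algorithm | Convergence | $\sqrt T R_T/(GD)$ | Reference |
|---|---|---|---|
| FTRL-based SGDM | fails, by Theorem 1 | $O(1)$ | Li (2022) |
| SGD under (1) | almost sure | never $O(\sqrt{\ln T})$ | Section 1.1 |
| Algorithm 1, last iterate | mean square | any $\omega(1)$ | Theorem 2 |
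| Algorithm 1, last iterate | almost sure | any $\omega(\sqrt{\ln\ln T})$ | Theorem 2 |
| Algorithm 2, average | almost sure | $O(\sqrt{\ln\ln T})$ | Theorem 3 |
| Algorithm 3 | almost sure | $(1+O(\epsilon))\sqrt{2\ln\ln T}$ | Theorem 4 |

### 1.3 Notation

Norms are Euclidean. $\mathbb E_t$ conditions on everything that precedes the answer $g_t$. We write $\nabla_t=\mathbb E_tg_t$, which is a subgradient at the $t$-th query.

## 2 Related Work

**Convergence of the iterates.** Sebbouh, Gower and Defazio (2021) prove almost sure convergence of the stochastic heavy ball method with square-summable stepsizes. Orabona and Pál (2021) prove it for an FTRL method on variationally coherent functions, with a polynomial loss in the convex rate. Kassing, Weissmann and Döring (2025) obtain convergence to $x^\dagger$, in mean square and almost surely, for SGD with decaying Tikhonov regularization. Theorem 2 selects its limit by the same mechanism. For smooth problems with exact gradients there is no conflict between convergence and speed, since the iterates of Nesterov's method converge (Jang and Ryu, 2025; Boţ, Fadili and Nguyen, 2025).

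**Anytime and almost sure rates.** Kornowski and Shamir (2026) show that $\sqrt{\ln T/T}$ is the optimal anytime rate for the last iterate of SGD with a fixed schedule. Li, Chen and Wang (2026) study time-uniform error bounds for SGD, and Ou, Paudice and Wang (2026) study its almost sure rates. These results concern the function values of one algorithm. We know of no earlier lower bound on the rate of all algorithms with convergent iterates. The nearest result is the fixed-horizon trade-off between accuracy and reproducibility of Ahn et al. (2022).

**Model selection.** Our lower bounds are related to Hodges' phenomenon. Yang (2005) shows that consistent model selection excludes the minimax estimation rate. The iterated logarithm is the known price of sequential testing and of strongly consistent selection (Farrell, 1964; Hannan and Quinn, 1979; van der Pas and Grünwald, 2018). The threshold in Section 7 is of Hannan–Quinn type. In our problem no null model is given, and the point at which the algorithm should come to rest has to be learned.

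**Algorithmic ingredients.** We take shrinking towards an anchor, and delaying the stepsize to keep the update unbiased, from Li (2022). FTRL-based SGDM builds on Nesterov and Shikhman (2015) and Cutkosky (2019). Lemma 2 combines their argument with that of regularized dual averaging (Xiao, 2010). Stepsizes that grow with observed progress appear in Streeter and McMahan (2012), Carmon and Hinder (2022), and Ivgi, Hinder and Carmon (2023). A potential containing a squared radius is standard for stochastic trust regions (Chen, Menickelly and Scheinberg, 2018). The midpoint step is Krasnosel'skii averaging, as used in Lookahead (Zhang et al., 2019).

## 3 Assumptions

Throughout, $f$ is convex and $\|x^\dagger\|\le D$. Each result uses one of the following conditions.

**Assumption A.** $\mathbb E_\xi\|g(x,\xi)\|^2\le G^2$ for all $x$.

**Assumption B.** $\|g(x,\xi)\|\le G$ for all $x$ and $\xi$.

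Assumption B implies Assumption A. The set $X^\star$ may be unbounded, and our algorithms use no projections.

## 4 Lower Bound for Convergent Algorithms

**Theorem 1.** There is a problem $P_0\in\mathcal P$ such that the following hold for every algorithm.

(a) If $x_T$ converges in probability on $P_0$, then $\sqrt TR_T\to\infty$.

(b) Suppose $x_T$ converges almost surely on $P_0$, and fix $c\in(0,1)$. Call $k\ge2$ *exceptional* if some $T\in[2^k,2^{k+1})$ satisfies $R_T\le cGD\sqrt{2\ln\ln T/T}$. Then $\sum_{k\text{ exceptional}}k^{-\nu}<\infty$ for every $\nu>c^2$.

**Remark.** Taking $\nu<1$ shows that the exceptional $k$ have density zero. This gives the lower bound in (2). If the query points converge, so do their averages. Hence the theorem also bounds from below the expected regret of convergent queries.

By scaling, take $G=D=1$. We work in dimension one; for larger $d$, use the first coordinate. Let $\operatorname{clip}$ be the projection onto $[-1,1]$. For $|\theta|\le1/2$, define the convex function
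$$f_\theta(x)=\tfrac12(|x|-1)_+-\theta\operatorname{clip}(x).$$
The oracle returns $\pm1$, with mean $-\theta$ if $|x|<1$ and mean $\operatorname{sign}(x)/2$ otherwise. The problem $P_0$ is the case $\theta=0$.

Write $\mathbb P_\theta$ for the law of a run and $y_t=\operatorname{clip}(x_t)$. Let $\mathcal F_t$ be generated by the algorithm's random seed and the first $t$ answers. The next lemma shows that a fast algorithm must sometimes move on $P_0$.

**Lemma 1.** Let $t<T$, $\theta\in(0,1/2]$, $\kappa\in(0,1)$ and $p>1$. Suppose $R_T\le(1-\kappa)\theta$ and $\theta\sqrt t\le\kappa/16$. Set
$$A=\{|y_T-y_t|\ge\kappa/4\},\qquad \Lambda=\tfrac12\big((1+\theta)^p+(1-\theta)^p\big).$$
Then there is $E\in\mathcal F_t$ with $\mathbb P_0(E)\ge\kappa/16$ on which
$$\mathbb P_0(A\mid\mathcal F_t)\ge(\kappa/8)^{p/(p-1)}\Lambda^{-T/(p-1)}.$$

*Proof.* Assume $\mathbb E_0y_t\le0$; the other case is symmetric, using $-\theta$. Since $f_\theta(x_T)-f_\theta^\star\ge\theta(1-y_T)$, we have $\mathbb E_\theta y_T\ge\kappa$.

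Each answer contributes at most $\theta^2$ to the Kullback–Leibler divergence of $\mathbb P_\theta$ from $\mathbb P_0$. By Pinsker's inequality, their total variation distance on $\mathcal F_t$ is at most $\theta\sqrt t\le\kappa/16$. Thus $\mathbb E_\theta y_t\le\kappa/8$, and
$$\tfrac78\kappa\le\mathbb E_\theta|y_T-y_t|\le\tfrac14\kappa+2\,\mathbb P_\theta(A).$$
So $\mathbb P_\theta(A)\ge\kappa/4$. The event $E=\{\mathbb P_\theta(A\mid\mathcal F_t)\ge\kappa/8\}$ therefore has $\mathbb P_\theta(E)\ge\kappa/8$ and $\mathbb P_0(E)\ge\kappa/16$.

Let $L$ be the likelihood ratio of answers $t+1,\dots,T$. Each factor of $L$ is either $1$ or $1-\theta g_i$, and in the second case $g_i$ is a conditionally uniform sign under $\mathbb P_0$. Hence $\mathbb E_0[L^p\mid\mathcal F_t]\le\Lambda^T$. Hölder's inequality gives
$$\mathbb P_\theta(A\mid\mathcal F_t)=\mathbb E_0[L\mathbf 1_A\mid\mathcal F_t]\le\Lambda^{T/p}\,\mathbb P_0(A\mid\mathcal F_t)^{1-1/p}.$$
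Rearranging on $E$ proves the claim. ∎

*Proof of Theorem 1.* (a) Suppose $\sqrt TR_T\le C$ for infinitely many $T$. For large such $T$, apply Lemma 1 with $\theta=2C/\sqrt T$, $\kappa=1/2$, $p=2$ and $t=\lfloor\sqrt T\rfloor$. Then $\Lambda^T\le e^{4C^2}$, so $\mathbb P_0(|y_T-y_t|\ge1/8)$ is bounded away from zero. Since $t\to\infty$, this contradicts convergence in probability.

(b) Suppose the series diverges. Choose $c'>c$, $p>1$ and $\nu'$ with $pc'^2<\nu'<\nu$, and put $\kappa=1-c/c'$. For an exceptional $k$ with witness $T_k$, set
$$\theta_k=c'\sqrt{2\ln\ln T_k/T_k},\qquad t_k=\lfloor2^k/\ln^2k\rfloor .$$
Since $\theta_k\sqrt{t_k}\to0$, Lemma 1 applies for large $k$ and gives events $A_k$ and $E_k$. We have $\ln\Lambda=(1+o(1))\,p(p-1)\theta_k^2/2$ and $\ln\ln T_k=\ln k+O(1)$. Therefore, on $E_k$ and for large $k$,
$$\mathbb P_0(A_k\mid\mathcal F_{t_k})\ge k^{-pc'^2-o(1)}\ge k^{-\nu'}.$$

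Start from a large exceptional $k_1$, and let $k_{i+1}$ be the first exceptional index that is at least $k_i+\ln k_i$. Then $t_{k_{i+1}}\ge T_{k_i}$. At most $1+\ln k_i$ exceptional indices lie in $[k_i,k_{i+1})$, so $\sum_ik_i^{-\nu'}=\infty$.

The sum $W=\sum_ik_i^{-\nu'}\mathbf 1_{E_{k_i}}$ is infinite with positive probability. Otherwise $\mathbb P_0(W\le C)\ge1-\kappa/32$ for some finite $C$, and
$$C\ge\mathbb E_0[W\mathbf 1_{W\le C}]\ge\frac\kappa{32}\sum_ik_i^{-\nu'}=\infty .$$
Thus $\sum_i\mathbb P_0(A_{k_i}\mid\mathcal F_{t_{k_i}})=\infty$ with positive probability. Since $A_{k_i}\in\mathcal F_{t_{k_{i+1}}}$, Lévy's conditional Borel–Cantelli lemma shows that, almost surely on this event, infinitely many $A_{k_i}$ occur. Then $x_T$ does not converge. ∎

## 5 FTRL-based SGDM with Stronger Shrinking

The following is the method of Li (2022, Chapter 4) with unit weights.

> **Algorithm 1 (FTRL-based SGDM).**
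> Input: an anchor $a$ and $0<\beta_1\le\beta_2\le\cdots$. Set $x_1=a$ and $m_0=0$.
> For $t=1,2,\dots$, get $g_t$ at $x_t$ and set
> $$m_t=\frac{t-1}t\,m_{t-1}+\frac{g_t}t,\qquad x_{t+1}=\frac t{t+1}\,x_t+\frac a{t+1}-\frac{t\,m_t}{(t+1)\beta_{t+1}}.$$

Equivalently, $x_t$ is the average of $w_1,\dots,w_t$, where $w_t=a-\beta_t^{-1}\sum_{i<t}g_i$. The choice $\beta_t\propto\sqrt t$ gives the rate $O(1/\sqrt T)$, so by Theorem 1 its iterates do not converge on $P_0$. Slightly faster growth restores convergence.

**Theorem 2.** Suppose Assumption A holds and let $\alpha>0$. Let $\varphi_t\ge1$ be nondecreasing, with $\lambda_t=G\varphi_t/(\alpha\sqrt t)$ nonincreasing and tending to $0$. Run Algorithm 1 with $a=0$ and $\beta_t=\sum_{i\le t}\lambda_i$.

(a) For all $T$, $\ \mathbb Ef(x_T)-f^\star\le G(D^2\varphi_T/\alpha+\alpha)/\sqrt T$.

(b) If $\varphi_t\to\infty$, then $\mathbb E\|x_T-x^\dagger\|^2\to0$.

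(c) If Assumption B holds and $\varphi_t^2/\ln\ln t\to\infty$, then $x_T\to x^\dagger$ almost surely.

**Remark.** Since $\varphi_t$ may diverge arbitrarily slowly, Theorem 1(a) is tight. Part (c) misses the order in Theorem 1(b) by an arbitrarily slowly growing factor.

The proof uses two lemmas. The first keeps a quadratic term that is discarded when only the rate is of interest.

**Lemma 2.** Set $\beta_0=0$ and $M_n(u)=\sum_{t\le n}\langle\nabla_t-g_t,w_t-u\rangle$. For every $u$ and $n$, Algorithm 1 satisfies
$$n\big(f(x_n)-f(u)\big)+\sum_{t\le n}\frac{\beta_t-\beta_{t-1}}2\|w_t-a\|^2\le\frac{\beta_n}2\|u-a\|^2+\sum_{t\le n}\frac{\|g_t\|^2}{2\beta_t}+M_n(u).$$

*Proof.* Translate so that $a=0$. Let $S_t=\sum_{i\le t}g_i$, $\Psi_t=\|S_t\|^2/(2\beta_t)$ and $\Psi_0=0$. Since $w_t=-S_{t-1}/\beta_t$,
$$\Psi_t=\frac{\|S_{t-1}\|^2}{2\beta_t}-\langle g_t,w_t\rangle+\frac{\|g_t\|^2}{2\beta_t},\qquad \frac{\|S_{t-1}\|^2}{2\beta_t}\le\Psi_{t-1}-\frac{\beta_t-\beta_{t-1}}2\|w_t\|^2 .$$
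Summing and using $-\Psi_n\le\langle S_n,u\rangle+\beta_n\|u\|^2/2$, we get
$$\sum_{t\le n}\Big(\langle g_t,w_t-u\rangle+\frac{\beta_t-\beta_{t-1}}2\|w_t\|^2\Big)\le\frac{\beta_n}2\|u\|^2+\sum_{t\le n}\frac{\|g_t\|^2}{2\beta_t}.$$
Also $w_t=x_t+(t-1)(x_t-x_{t-1})$, so by convexity
$$\langle\nabla_t,w_t-u\rangle\ge t\big(f(x_t)-f(u)\big)-(t-1)\big(f(x_{t-1})-f(u)\big).$$
The right-hand side telescopes, and the claim follows. ∎

The second lemma is standard.

**Lemma 3.** Let $Y_t$ be adapted, with $|Y_t|\le b_t$ for a predictable $b_t$. Let $M_n=\sum_{t\le n}(Y_t-\mathbb E[Y_t\mid\text{past}])$ and $V_n=\sum_{t\le n}b_t^2$.

(i) For $\mu>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, we have $M_n\le\mu V_n/2+\ln(1/\delta)/\mu$ for all $n$.

(ii) If $V_n\to\infty$ almost surely, then $\limsup_nM_n/\sqrt{2V_n\ln\ln V_n}\le1$ almost surely.

*Proof.* By Hoeffding's lemma, $\exp(\mu M_n-\mu^2V_n/2)$ is a supermartingale. Ville's maximal inequality gives (i).

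For (ii), fix $\rho>1$ and apply (i) for each $j\ge2$, with $\delta=j^{-\rho}$ and $\mu=\sqrt{2\rho^{1-j}\ln j}$. Almost surely all but finitely many of these bounds hold. When $\rho^{j-1}<V_n\le\rho^j$, the $j$-th bound gives $M_n\le\rho\sqrt{2V_n\ln j}$, and $\ln j\sim\ln\ln V_n$. Now let $\rho\downarrow1$. ∎

*Proof of Theorem 2.* The monotonicity assumptions give $t\lambda_t\le\beta_t\le2t\lambda_t$. Hence $\sum_{t\le n}G^2/(2\beta_t)\le\alpha G\sqrt n$. Taking expectations in Lemma 2 with $u=x^\dagger$ proves (a).

Keep $u=x^\dagger$ and define
$$e(x)=\langle u,u-x\rangle,\qquad Q_n=\sum_{t\le n}\lambda_t\|w_t-u\|^2,\qquad H_n=\sum_{t\le n}\lambda_te(w_t).$$
Since $\|w\|^2-\|u\|^2=\|w-u\|^2-2e(w)$, Lemma 2 becomes
$$n\big(f(x_n)-f^\star\big)+\tfrac12Q_n\le H_n+\sum_{t\le n}\frac{\|g_t\|^2}{2\beta_t}+M_n(u).$$

For (c), apply Lemma 3(i) with $b_t=G\|w_t-u\|$, $\mu=\lambda_{2^{k+1}}/(2G^2)$ and $\delta=k^{-2}$. Almost surely, for all large $k$ and $2^k\le n<2^{k+1}$,
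$$M_n(u)\le\tfrac14Q_n+O\big(\sqrt n\,\ln\ln n/\varphi_n\big).$$
As $\beta_n\ge G\varphi_n\sqrt n/\alpha$, we obtain
$$n\big(f(x_n)-f^\star\big)+\tfrac14Q_n\le H_n+o(\beta_n). \tag{3}$$
In case (b), $\mathbb EM_n(u)=0$, so (3) holds with each random quantity replaced by its expectation. The rest of the proof is read pathwise for (c) and in expectation for (b).

Young's inequality gives $H_n\le Q_n/8+2D^2\beta_n$. By (3), $f(x_n)\to f^\star$ and $Q_n=O(\beta_n)$. By Jensen's inequality,
$$\|x_n-u\|^2\le\frac{Q_n}{n\lambda_n}\le\frac{2Q_n}{\beta_n}, \tag{4}$$
so this quantity is bounded.

Fix $\zeta>0$. Because $u$ has least norm, $e\le0$ on $X^\star$. The compact set $\{x:e(x)\ge\zeta+\zeta\|x-u\|^2\}$ is therefore disjoint from $X^\star$. So there is a constant $C_\zeta$ such that, for all $x$,
$$e(x)\le\zeta+\zeta\|x-u\|^2+C_\zeta\big(f(x)-f^\star\big).$$
Since $\zeta$ is arbitrary, $\limsup_ne(x_n)\le0$. As $e$ is affine, summation by parts gives
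$$H_n=\sum_{t<n}t(\lambda_t-\lambda_{t+1})\,e(x_t)+n\lambda_n\,e(x_n).$$
The coefficients are nonnegative and sum to $\beta_n\to\infty$. Hence $\limsup_n H_n/\beta_n\le0$. Now (3) gives $Q_n=o(\beta_n)$, and (4) finishes the proof. ∎

## 6 Almost Sure Convergence with Delayed Stepsizes

To reach the order $\sqrt{\ln\ln T/T}$, we let the anchor move and choose the stepsize from the data.

> **Algorithm 2 (Delayed stepsizes with shrinking).**
> Input: $\alpha,G>0$. Set $a=0$.
> Epoch $k=0,1,\dots$ consists of $2^k$ oracle calls. At its start, set $L_k=\ln(k+3)$, $s_k=\lceil2^k/L_k\rceil$ and $r=\alpha/(k+1)$. Run the following *block* repeatedly until the epoch ends.
> 1. Set $\eta=r/(G\sqrt{s_k})$ and $S=0$.
> 2. Get $g_t$ at $w_t=a-\eta S$ and add it to $S$. Repeat this step until $\|S\|\ge4G\sqrt{s_k}$, or the block has made $s_k$ calls, or the epoch ends.
> 3. Set $a\leftarrow a-\eta S/2$.
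> 4. If $\|S\|\ge4G\sqrt{s_k}$, double $r$. Otherwise halve $r$.
>
> After $T$ calls, report $x_T=\frac1T\sum_{t\le T}w_t$.

Within a block this is SGD. The stepsize depends only on earlier blocks, so the updates are unbiased. Step 3 shrinks the endpoint halfway to the anchor. This gains a multiple of the squared distance travelled in the potential below, which pays for doubling $r$.

The initial radii $\alpha/(k+1)$ are square-summable, as (1) suggests they should be. Yet only $O(\ln k)=O(\ln\ln T)$ doublings are needed to reach a radius of constant size.

**Theorem 3.** Under Assumption A, the queries $w_t$ and the averages $x_T$ of Algorithm 2 converge almost surely to the same minimizer. Moreover, with $\ell_T=\ln(3+\log_2T)$ and an absolute constant $C$, for all $T$,
$$\mathbb Ef(x_T)-f^\star\le\frac1T\sum_{t\le T}\big(\mathbb Ef(w_t)-f^\star\big)\le\frac{CG(D+\alpha)}{\sqrt T}\left(\sqrt{\ell_T}+\frac{\ln(1+D/\alpha)}{\sqrt{\ell_T}}\right).$$

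**Adaptivity to the distance.** The algorithm does not use $D$. The leading term is nevertheless linear in $D$, and the bound does not depend on $d$.

Number the blocks $j=1,2,\dots$ across epochs. Let $a_j$, $r_j$ and $k(j)$ be the anchor, radius and epoch at the start of block $j$, and let $\mathcal G_j$ be the history at that moment. Let $j(t)$ be the block containing call $t$. The stopping rule ensures
$$\|w_t-a_{j(t)}\|\le4r_{j(t)}. \tag{5}$$

**Lemma 4.** For $u\in X^\star$, let
$$\Phi_j(u)=\|a_j-u\|^2+r_j^2+\tau_j,\qquad \tau_j=\sum_{k>k(j)}\frac{\alpha^2}{(k+1)^2}.$$
Then $\mathbb E[\Phi_{j+1}(u)\mid\mathcal G_j]\le\Phi_j(u)-r_j^2/4$.

*Proof.* Let $z=a_j-\eta S$ be the endpoint of block $j$. Since $\langle\nabla_t,w_t-u\rangle\ge0$, each SGD step increases the squared distance to $u$ by at most $\eta^2G^2$ in conditional expectation. The block has at most $s_{k(j)}$ steps, so optional stopping gives
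$$\mathbb E\big[\|z-u\|^2\mid\mathcal G_j\big]\le\|a_j-u\|^2+r_j^2 .$$
Since $a_{j+1}=(a_j+z)/2$,
$$\|a_{j+1}-u\|^2=\tfrac12\|a_j-u\|^2+\tfrac12\|z-u\|^2-\tfrac14\|z-a_j\|^2 .$$
We also have
$$r_{j+1}^2+\tau_{j+1}\le\tau_j+\tfrac14\|z-a_j\|^2+\tfrac14r_j^2 .$$
Indeed, if the epoch ends, the left-hand side equals $\tau_j$. Otherwise $\tau_{j+1}=\tau_j$, and either $r_{j+1}=r_j/2$, or $r_{j+1}=2r_j$ and $\|z-a_j\|\ge4r_j$. Combining the three displays proves the lemma. ∎

Put $B=\sqrt{D^2+2\alpha^2}$ and $Z=\sup_j\sqrt{\Phi_j(x^\dagger)}$. Then $Z\ge\alpha$ and $\Phi_1(x^\dagger)\le B^2$. Lemma 4 and Ville's inequality give
$$\mathbb E\sum_jr_j^2\le4B^2,\qquad\mathbb P(Z>y)\le B^2/y^2 . \tag{6}$$
Integrating the tail bound, we get $\mathbb EZ\le2B$ and $\mathbb E[Z\log_2(Z/\alpha)]\le2B\log_2(eB/\alpha)$.

**Lemma 5.** Epoch $k$ has at most $5L_k+\log_2(Z/\alpha)$ blocks. For any points $u_j$, with $\Delta_j=\|a_j-u_j\|$,
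$$\sum_{t}\langle g_t,w_t-u_{j(t)}\rangle\le5G\sqrt{s_k}\sum_{j}\Delta_j+\sum_{t}\frac{(\Delta_{j(t)}+r_{j(t)})\|g_t\|^2}{2G\sqrt{s_k}},$$
where the sums run over the calls and the blocks of epoch $k$.

*Proof.* Among the blocks that precede the last one of the epoch, suppose $n_+$ double the radius and $n_-$ halve it. Each halving block has $s_k$ calls, so $n_-\le L_k$. The last block has radius $2^{n_+-n_-}\alpha/(k+1)\le Z$. Therefore
$$1+n_++n_-\le1+2L_k+\log_2(k+1)+\log_2(Z/\alpha)\le5L_k+\log_2(Z/\alpha).$$

For a single block with final sum $S$,
$$\sum_t\langle g_t,w_t-u_j\rangle=\langle S,a_j-u_j\rangle+\frac\eta2\Big(\sum_t\|g_t\|^2-\|S\|^2\Big).$$
If $g$ is its last answer, the stopping rule gives
$$\|S\|\le4G\sqrt{s_k}+\|g\|\le5G\sqrt{s_k}+\frac{\|g\|^2}{2G\sqrt{s_k}}.$$
Apply the Cauchy–Schwarz inequality, substitute $\eta$, and sum over the blocks. ∎

*Proof of Theorem 3.* Apply Lemma 5 with $u_j=x^\dagger$, so that $\Delta_j,r_j\le Z$. Both $\Delta_{j(t)}$ and $r_{j(t)}$ are known before $g_t$ is drawn. Using convexity and $2^k/L_k\le s_k\le2^{k+1}/L_k$, the expected sum of $f(w_t)-f^\star$ over epoch $k$ is at most
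$$5G\sqrt{s_k}\,\mathbb E\Big[Z\Big(5L_k+\log_2\frac Z\alpha\Big)\Big]+\frac{2^kG\,\mathbb EZ}{\sqrt{s_k}}=O\left(GB\,2^{k/2}\Big(\sqrt{L_k}+\frac{\ln(eB/\alpha)}{\sqrt{L_k}}\Big)\right).$$
The errors are nonnegative, so summing over $k\le\log_2T$ proves the rate.

For convergence, (6) gives $r_j\to0$ almost surely, and clearly $\tau_j\to0$. The nonnegative supermartingale $\Phi_j(u)$ converges. Hence, almost surely, $\|a_j-u\|$ converges for every $u$ in a countable dense subset of $X^\star$. By the triangle inequality it then converges for every $u\in X^\star$.

By the rate and Fatou's lemma, $\liminf_tf(w_t)=f^\star$ almost surely. By (5), $w_t$ is bounded and $w_t-a_{j(t)}\to0$. So $(a_j)$ has a cluster point $x_\infty\in X^\star$. The sequence $\|a_j-x_\infty\|$ converges, and its limit must be zero. Therefore $w_t\to x_\infty$, and so do the averages. ∎

## 7 The Optimal Constant

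With bounded gradients, Algorithm 2 is asymptotically faster on each fixed problem than its worst-case bound. We can therefore monitor its error and report a non-convergent backup whenever that error appears too large. On a fixed problem, this happens only finitely often.

> **Algorithm 3.**
> Input: $G$, $D$ and $\epsilon\in(0,1]$. Stage $k=0,1,\dots$ has three parts.
> 1. Continue a single run of Algorithm 2, with $\alpha=\epsilon D$, until it has made $2^k$ calls in total. Let $q_k$ be its reported point.
> 2. Run Algorithm 1 for $2^k$ steps with anchor $q_k$ and $\beta_t=\lambda(t+\epsilon2^k)$, where $\lambda=G/(\epsilon D2^{k/2})$. Let $y_k$ be its iterate number $2^k$.
> 3. Perform $\lceil1/\epsilon\rceil2^k$ *tests*. A test gets $g$ at a uniformly random point of the segment $[y_k,q_k]$ and records $Y=\langle g,q_k-y_k\rangle$ and $b=G(\|q_k-y_k\|+\epsilon D)$.
>
> Number the tests across stages, and let $k_i$ be the stage of test $i$. When $n\ge3$ tests are complete, let $V_n=\sum_{i\le n}b_i^2$. Report $\frac1n\sum_{i\le n}q_{k_i}$ if
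> $$\sum_{i\le n}Y_i\le(1+\epsilon)\sqrt{2V_n\ln\ln n}, \tag{7}$$
> and report $\frac1n\sum_{i\le n}y_{k_i}$ otherwise. While $n<3$, report $0$.

**Theorem 4.** Algorithm 3 is almost surely convergent, and
$$\limsup_{T\to\infty}\frac{R_T}{GD\sqrt{2\ln\ln T/T}}\le(1+\epsilon)(1+4\epsilon)\sqrt{1+6\epsilon}.$$

Letting $\epsilon\downarrow0$ and using Theorem 1 gives (2). The proof needs two further properties of Algorithm 2.

**Lemma 6.** Under Assumption B, Algorithm 2 satisfies:

(i) $\sum_{t\le T}(f(w_t)-f^\star)=o(\sqrt{T\ln\ln T})$ almost surely;

(ii) $(\mathbb E\|x_T-x^\dagger\|^2)^{1/2}\le B(1+C/\sqrt{\ell_T})$ for an absolute constant $C$.

*Proof.* (i) Let $u_j$ be the projection of $a_j$ onto $X^\star$. By the proof of Theorem 3, $\Delta_j\to0$ and $r_j\to0$ almost surely. Since $Z<\infty$, Lemma 5 gives
$$\sum_{t<2^{k+1}}\langle g_t,w_t-u_{j(t)}\rangle\le o\big(\sqrt{2^kL_k}\big).$$
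For $\zeta>0$, apply Lemma 3(ii) with $b_t=G\|w_t-u_{j(t)}\|+\zeta$. By (5), $V_T/T\to\zeta^2$. Since $\zeta$ is arbitrary,
$$\sum_{t\le T}\langle\nabla_t-g_t,w_t-u_{j(t)}\rangle\le o\big(\sqrt{T\ln\ln T}\big).$$
Adding the two bounds and using convexity proves (i) at the ends of epochs. The errors are nonnegative, so it holds for all $T$.

(ii) The index $j(t)+1$ is that of the first block to start after call $t$. It is a bounded stopping time for $(\mathcal G_j)$, so Lemma 4 gives $\mathbb E\|a_{j(t)+1}-x^\dagger\|^2\le B^2$.

Under Assumption B, each block ends with $\|S\|\le5G\sqrt{s_k}$. Together with (5), this gives $\|w_t-a_{j(t)+1}\|\le7r_{j(t)}$. Blocks that start by time $T$ have length $O(T/\ell_T)$, so by (6),
$$\frac1T\sum_{t\le T}\mathbb Er_{j(t)}^2=O(B^2/\ell_T).$$
The inequalities of Jensen and Minkowski now give (ii). ∎

*Proof of Theorem 4.* Apply Lemma 2 to part 2 of stage $k$ with $u=x^\dagger$. Its first point $w_1$ equals the anchor, and $\beta_t-\beta_{t-1}=\lambda$ for $t\ge2$. Taking expectations and using Jensen's inequality,
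$$\mathbb Ef(y_k)-f^\star+\frac\lambda2\,\mathbb E\|y_k-q_k\|^2\le\frac\lambda2\Big((1+\epsilon)\,\mathbb E\|x^\dagger-q_k\|^2+\epsilon D^2\Big).$$
Here $B^2=(1+2\epsilon^2)D^2$. By Lemma 6(ii), uniformly over $\mathcal P$,
$$\mathbb Ef(y_k)-f^\star=O\Big(\frac{GD}{\epsilon\,2^{k/2}}\Big),\qquad\mathbb E\|y_k-q_k\|^2\le(1+6\epsilon+o(1))D^2 . \tag{8}$$
Since $\sqrt{1+6\epsilon}\le1+3\epsilon$, it follows that
$$\sqrt{\mathbb EV_n}\le(1+4\epsilon+o(1))\,GD\sqrt n . \tag{9}$$

Integrating the subgradient along the segment shows that $Y_i$ has conditional mean $f(q_{k_i})-f(y_{k_i})$, given the history before its random query is drawn. Also $|Y_i|\le b_i$. Let $M_n$ be the associated martingale of Lemma 3, so that
$$\sum_{i\le n}Y_i=\sum_{i\le n}\big(f(q_{k_i})-f(y_{k_i})\big)+M_n . \tag{10}$$

*Rate.* Let $n$ be the number of tests among the first $T$ calls, which is deterministic. Whether or not (7) holds, convexity and (10) give
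$$n\big(f(x_T)-f^\star\big)\le\sum_{i\le n}\big(f(y_{k_i})-f^\star\big)+(1+\epsilon)\sqrt{2V_n\ln\ln n}+|M_n| .$$
For fixed $\epsilon$, the first and last terms have expectation $O(GD\sqrt n)$, by (8), (9) and $\mathbb EM_n^2\le\mathbb EV_n$. By (9), the middle term has expectation at most
$$(1+\epsilon)(1+4\epsilon+o(1))\,GD\sqrt{2n\ln\ln n}.$$
During stage $k\ge1$ we have $n\ge2^{k-1}/\epsilon$, and at most $3\cdot2^k$ of the calls made so far are not tests. Hence $n\le T\le(1+6\epsilon)n$, which proves the rate.

*Convergence.* Fix a problem in $\mathcal P$. Algorithm 1 ensures $\|y_k-q_k\|\le G/\lambda=\epsilon D2^{k/2}$. So $\epsilon^2G^2D^2n\le V_n=O(n^2)$, and $\ln\ln V_n\sim\ln\ln n$. By Lemma 3(ii), almost surely
$$M_n\le(1+o(1))\sqrt{2V_n\ln\ln n}.$$
By Lemma 6(i) and convexity, $2^k(f(q_k)-f^\star)=o(\sqrt{2^kL_k})$ almost surely. Summing over stages,
$$\sum_{i\le n}\big(f(q_{k_i})-f(y_{k_i})\big)\le\sum_{i\le n}\big(f(q_{k_i})-f^\star\big)=o\big(\sqrt{V_n\ln\ln n}\big).$$
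By (10), condition (7) holds for all large $n$. The reported point is then a running average of the $q_{k_i}$, which converge to a minimizer by Theorem 3. ∎

## 8 Conclusions

We have determined the cost of convergent iterates in stochastic convex optimization. Convergence in probability costs an unbounded factor in the rate, which may grow arbitrarily slowly. Almost sure convergence raises the optimal rate to $GD\sqrt{2\ln\ln T/T}$. The larger loss of $\sqrt{\ln T}$ under the classical stepsize conditions can be avoided by shrinking and by delayed, data-dependent stepsizes.

Three refinements remain open. We do not know whether the infimum in (2) is attained. Algorithm 3 makes only its reported points converge, so the best constant for convergent queries is undetermined. Finally, when the reported point must be the current query, Theorem 2 leaves an arbitrarily slowly growing gap to the lower bound.
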